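\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tu}{\tilde u}
\newcommand{\ti}{\tilde\imath}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\re}{Re}

\title{A Simpler Proof of the Global Stability Condition for a
Matching-Controlled Converter with Constant Impedance Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\em
Matching control makes a DC/AC converter obey the equations of a synchronous
machine. For a single averaged converter with a resistive load, Jouini showed
that a steady state is globally asymptotically stable if it satisfies an
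explicit damping inequality. We prove this theorem by superposition and maximum
power transfer, without transforming the dynamics to a rotating frame and
without a matrix definiteness test. The proof gives an exponential rate and
covers every constant load admittance with positive conductance.

We also rederive the steady-state theorems of the same work, two of which need
a correction. Finally, a separate and longer argument shows that, for the same
converter and loads, a steady state is globally asymptotically stable if and
only if it is unique.}

\section{Introduction}

Power systems have long relied on rotating masses to absorb imbalances between
generation and demand. In a converter, the DC capacitor can take over this role.
The matching controller of Jouini's thesis \cite{J} achieves this by making the
AC frequency proportional to the DC voltage.

The central result of \cite[Chapter 6]{J} concerns one converter feeding a
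conductance $g>0$. It states that a steady state with inductor current $i_s$ and
capacitor voltage $v_s$ is globally asymptotically stable whenever
\begin{equation}\label{eq:cond}
RC^2\eta^2|v_s|^2+gL^2\eta^2|i_s|^2<4RG_{dc}\,g .
\end{equation}
We take this as the main theorem. The thesis itself attaches the words ``main
theorem'' to a steady-state power balance at the filter node, so we prove that
balance too, with one sign corrected.

The shortest earlier proof of stability that we know is due to Arghir, Jouini
and D\"orfler \cite[Theorem 3 and Corollary 4]{AJD}. Like the thesis, it follows
the analysis of a generator by Caliskan and Tabuada \cite{CT}. The dynamics are
transformed to a rotating frame, the equilibrium is subtracted from the
resulting bilinear system, and the products are regrouped. The derivative of the
error energy is then written as a $5\times5$ quadratic form, whose leading
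principal minors give \eqref{eq:cond}. Monshizadeh et al.\ \cite{MMOS} derive a
matrix test of this kind for a class of port-Hamiltonian systems.

We use the same energy function, for which the credit belongs to these works.
What is simpler is how its derivative is found and bounded. Along any one
trajectory the converter is a \emph{linear} circuit, and the error obeys that
same circuit with two added sources. Each source is paired with a resistor of
its own, which limits the power it can deliver. Condition \eqref{eq:cond} says
exactly that the two limits add up to less than the error dissipation on the DC
side. One scalar inequality therefore replaces the matrix and its minors.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:steady} treats
the steady state. Section~\ref{sec:main} contains the proof of the main theorem
and can be read directly after Section~\ref{sec:model}. Section~\ref{sec:exact}
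is a supplement that replaces \eqref{eq:cond} by a necessary and sufficient
condition. Section~\ref{sec:case} works out an example.

\section{Modeling of the converter in closed loop}\label{sec:model}

We write balanced signals in the stationary $(\alpha\beta)$-frame as complex
numbers, with $j^2=-1$ and $\ip{a}{b}=\re(a\bar b)$. Let $u=v_{dc}\in\mathbb R$
be the DC voltage, $i\in\mathbb C$ the inductor current and $v\in\mathbb C$ the
capacitor voltage. The modulation signal is $\mu\xi$, where
$\xi=je^{j\theta_v}$ and $\theta_v$ is the virtual angle. With $k=\mu/2$, the
averaged closed loop of \cite{J} is
\begin{subequations}\label{eq:sys}
\begin{align}
C_{dc}\dot u+G_{dc}u&=i_{dc}-k\ip{\xi}{i},\label{eq:dc}\\
L\tfrac{d}{dt}i+Ri&=ku\xi-v,\label{eq:L}\\
C\dot v+i_{load}&=i,\label{eq:C}\\
\dot\xi&=j\eta u\xi,\qquad|\xi|=1.\label{eq:osc}
\end{align}
\end{subequations}
The constants $C_{dc},G_{dc},i_{dc},L,R,C,k,\eta$ are positive. The switching
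node has voltage $v_x=ku\xi$. Active and reactive powers are defined by
$P_x+jQ_x=v_x\bar\imath$ and $P_{load}+jQ_{load}=v\,\overline{i_{load}}$.

\begin{assumption}[Constant impedance load]\label{as:load}
The load current is $i_{load}=yv$, where $y=g+jb$ is constant, $g>0$ and
$b\in\mathbb R$.
\end{assumption}

The stability analysis of \cite{J} is the case $b=0$.

\begin{definition}[Steady state and stability]\label{def:ss}
Under Assumption~\ref{as:load}, a \emph{steady state} is a constant triple
$(u_s,i_s,v_s)$ such that $(u_s,i_s\xi,v_s\xi)$ solves \eqref{eq:sys} when $\xi$
rotates at $\omega_s=\eta u_s$. Equivalently,
\begin{equation}\label{eq:ss}
G_{dc}u_s=i_{dc}-k\re i_s,\qquad
(R+j\omega_sL)i_s=ku_s-v_s,\qquad
(y+j\omega_sC)v_s=i_s .
\end{equation}
The \emph{error} of a solution $(u,i,v,\xi)$ and its energy are
\[
\tu=u-u_s,\quad \ti=i-i_s\xi,\quad \tv=v-v_s\xi,\qquad
W=\tfrac12\bigl(C_{dc}\tu^2+L|\ti|^2+C|\tv|^2\bigr).
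\]
The steady state is \emph{globally asymptotically stable} if all solutions exist
for $t\ge0$ and satisfy $W(t)\to0$, and if $\sup_{t\ge0}W(t)\to0$ as $W(0)\to0$.
\end{definition}

The $dq$-errors of \cite{J} are $j\bar\xi\ti$ and $j\bar\xi\tv$, and they have
the same lengths as ours. So this is the stability notion of the thesis.

\section{Steady-state properties of the matching controller}\label{sec:steady}

\subsection{Power flow}

\begin{theorem}[Power balance and droop]\label{thm:power}
Consider \eqref{eq:sys} with an arbitrary load.
\begin{enumerate}
\item[(i)] If $\frac{d}{dt}i=j\omega_si$ and $\dot v=j\omega_sv$ for some
$\omega_s\in\mathbb R$, then
\[
P_{load}=P_x-R|i|^2,\qquad Q_{load}=Q_x-\omega_sL|i|^2+\omega_sC|v|^2 .
\]
\item[(ii)] If $u\equiv u_s$ is constant, then $v_x$ has amplitude $k|u_s|$ and
frequency $\eta u_s$, where, whatever the value of $Q_x$,
\[
u_s=\frac{i_{dc}\pm\sqrt{i_{dc}^2-4G_{dc}P_x}}{2G_{dc}} .
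\]
The plus sign applies exactly when $u_s\ge i_{dc}/(2G_{dc})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take real and imaginary parts in the following consequence of
\eqref{eq:L} and \eqref{eq:C}:
\[
v_x\bar\imath-v\,\overline{i_{load}}
=(v_x-v)\bar\imath+v\,\overline{(i-i_{load})}
=(R+j\omega_sL)|i|^2-j\omega_sC|v|^2 .
\]
For (ii), multiply \eqref{eq:dc} by $u_s$ to get $P_x=i_{dc}u_s-G_{dc}u_s^2$,
that is, $(2G_{dc}u_s-i_{dc})^2=i_{dc}^2-4G_{dc}P_x$.
\end{proof}

\begin{remark}[Two corrections]\label{rem:corr}
The thesis prints $+\omega_sL|i|^2$ in (i) and only the plus sign in (ii).
Section~\ref{sec:case} gives a counterexample to both printed formulas. Part (i)
is an instance of the classical conservation of complex power, associated with
Boucherot and Tellegen \cite{T}. The argument for (ii) is that of the thesis,
and both roots appear in \cite[Proposition 5]{AJD}.
\end{remark}

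\subsection{Synchronization and existence}

Under Assumption~\ref{as:load}, define for $x\in\mathbb R$
\[
Z(x)=R+j\eta xL+\frac1{y+j\eta xC},\qquad
I(x)=\frac{kx}{Z(x)},\qquad V(x)=\frac{I(x)}{y+j\eta xC}.
\]
These are well defined because $g>0$ and $\re Z(x)>0$. If the DC voltage is held
at $u\equiv x$, then $i=I(x)\xi$ and $v=V(x)\xi$ solve
\eqref{eq:L}--\eqref{eq:osc} with $\xi=e^{j\eta xt}$. The DC current needed to
hold it there is
\[
F(x)=G_{dc}x+k\re I(x).
\]

\begin{proposition}[Synchronization and existence]\label{prop:ss}
Let Assumption~\ref{as:load} hold.
\begin{enumerate}
\item[(i)] If $v\neq0$ and $\dot v=j\omega v$ with $\omega\in\mathbb R$, then
$i$ and $v_x$ are nonzero and rotate at the same frequency $\omega$.
\item[(ii)] The steady states are the triples $(x,I(x),V(x))$ with
$F(x)=i_{dc}$, and at least one exists.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), equations \eqref{eq:C} and \eqref{eq:L} give $i=(y+j\omega C)v$ and
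$v_x=Z(\omega/\eta)\,i$, and both factors are nonzero constants. The description
in (ii) restates \eqref{eq:ss}. The function $F$ is continuous and
$F(x)/x\ge G_{dc}$ for $x\ne0$, so it takes every real value.
\end{proof}

Part (i) is the synchronization theorem of \cite{J}, without its restriction
$b\ne-C\omega_s$.

\section{Stability analysis of the closed loop}

\subsection{Stability by maximum power transfer}\label{sec:main}

A source $e$ with internal resistance $r>0$ delivers at most $|e|^2/(4r)$,
whatever current $a$ is drawn:
\begin{equation}\label{eq:mpt}
\ip{e}{a}-r|a|^2\le\frac{|e|^2}{4r}.
\end{equation}
This is the classical maximum power transfer bound, obtained by expanding
$|e-2ra|^2\ge0$.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{as:load}, a steady state satisfying \eqref{eq:cond} is
unique and globally asymptotically stable, and $W$ decays exponentially.
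\end{theorem}

\begin{proof}
Fix a solution and regard its $\xi(t)$ as given, so that
\eqref{eq:dc}--\eqref{eq:C} is a linear circuit. The triple
$(u_s,i_s\xi,v_s\xi)$ would solve it if $\dot\xi$ were $j\eta u_s\xi$. The true
$\dot\xi$ differs from this by $j\eta\tu\xi$. Hence the error solves the same
circuit, with $i_{dc}$ removed and two sources $e,f$ added:
\begin{subequations}\label{eq:err}
\begin{align}
C_{dc}\dot{\tu}+G_{dc}\tu&=-k\ip{\xi}{\ti},\label{eq:edc}\\
L\dot{\ti}+R\ti&=k\tu\xi-\tv+e, & e&=-j\eta Li_s\,\tu\xi,\label{eq:eL}\\
C\dot{\tv}+y\tv&=\ti+f, & f&=-j\eta Cv_s\,\tu\xi.\label{eq:eC}
\end{align}
\end{subequations}
Pairing these equations with $\tu,\ti,\tv$ and adding gives the energy balance
\[
\dot W=\ip{e}{\ti}+\ip{f}{\tv}-D,\qquad D=G_{dc}\tu^2+R|\ti|^2+g|\tv|^2 .
\]
Dividing \eqref{eq:cond} by $4Rg$ shows that, for a constant $\rho\in(0,1)$
independent of the solution,
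\[
\frac{|e|^2}{4R}+\frac{|f|^2}{4g}\le\rho^2\,G_{dc}\tu^2 .
\]
So \eqref{eq:mpt}, with $r=\rho R$ and with $r=\rho g$, gives
$\ip{e}{\ti}+\ip{f}{\tv}\le\rho D$. Therefore
\[
\dot W\le-(1-\rho)D\le-\lambda W,\qquad
\lambda=2(1-\rho)\min\{G_{dc}/C_{dc},\,R/L,\,g/C\}.
\]
The solution is thus bounded, exists for all $t\ge0$, and satisfies
$W(t)\le e^{-\lambda t}W(0)$. A second steady state would have constant $W>0$,
which is impossible.
\end{proof}

\begin{remark}[The journal version]
The same proof gives the extensions in \cite[Theorem 3 and Corollary 4]{AJD}.
Proportional control of the DC source only changes the constants $G_{dc}$ and
$i_{dc}$, and a shunt conductance is absorbed in $g$. An extra load current
$i_0\xi$ with constant $i_0$ cancels from \eqref{eq:err}. Further currents
$\delta_{dc}$ and $\delta_{load}$, added to the source and the load, give the
strict passivity inequality
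$\dot W\le-(1-\rho)D+\tu\,\delta_{dc}-\ip{\tv}{\delta_{load}}$.
\end{remark}

\subsection{A necessary and sufficient condition}\label{sec:exact}

The thesis remarks that \eqref{eq:cond} is only sufficient. The circuit
\eqref{eq:err} also yields the exact condition, because its AC part is
time-invariant and is driven by the single signal $\tu\xi$.

\begin{theorem}[Exact criterion]\label{thm:exact}
Under Assumption~\ref{as:load}, a steady state of \eqref{eq:sys} is globally
asymptotically stable if and only if it is the only steady state, that is, if
and only if $F(x)=i_{dc}$ has exactly one real solution.
\end{theorem}

\begin{proof}
Necessity holds because a second steady state has constant $W>0$. Suppose now
that the steady state is unique. Put $w=\tu\xi$ and $z=(\ti,\tv)^\top$. The
derivation of \eqref{eq:err} did not use \eqref{eq:cond}, and it gives
\begin{equation}\label{eq:lti}
\dot z=Az+Bw,\qquad
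\tfrac{d}{dt}\tfrac12C_{dc}\tu^2=-\ip{w}{G_{dc}w+k\ti},
\end{equation}
where
\[
A=\begin{bmatrix}-R/L&-1/L\\1/C&-y/C\end{bmatrix},\qquad
B=\begin{bmatrix}k/L-j\eta i_s\\-j\eta v_s\end{bmatrix}.
\]
The matrix $A$ is Hurwitz, since along $\dot z=Az$ the energy
$\frac12(L|\ti|^2+C|\tv|^2)$ has derivative $-R|\ti|^2-g|\tv|^2$. Set
\[
H(s)=G_{dc}+k\,[1\;\;0]\,(s-A)^{-1}B,\qquad \sigma(\omega)=\re H(j\omega).
\]

\emph{Step 1: the sign of $\sigma$.}
Equations \eqref{eq:eL} and \eqref{eq:eC} do not depend on \eqref{eq:dc}, so
they remain valid when the DC voltage is held at $x$. Thus $\dot z=Az+Bw$ is
solved by
\[
w=(x-u_s)e^{j\eta xt},\qquad z=(I(x)-i_s,\;V(x)-v_s)^\top e^{j\eta xt}.
\]
It follows that $(x-u_s)H(j\eta x)=G_{dc}(x-u_s)+k(I(x)-i_s)$. Taking real
parts,
\begin{equation}\label{eq:secant}
\sigma(\eta x)=\frac{F(x)-i_{dc}}{x-u_s}\qquad(x\ne u_s).
\end{equation}
The continuous function $F-i_{dc}$ vanishes only at $u_s$ and tends to
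$\pm\infty$ as $x\to\pm\infty$. Hence $\sigma(\omega)>0$ for
$\omega\ne\omega_s$. Moreover, $\sigma$ is rational, with the quartic
denominator $|\det(j\omega-A)|^2$, and it tends to $G_{dc}>0$ at infinity. Its
numerator is therefore quartic, and a zero at $\omega_s$ has order at most four.
So for some $c_0>0$,
\begin{equation}\label{eq:lower}
\sigma(\omega_s+\nu)\ge c_0\min\{1,\nu^4\}\qquad(\nu\in\mathbb R).
\end{equation}

\emph{Step 2: boundedness and stability.}
Let a solution exist on $[0,T]$. Put $U_T=\max_{[0,T]}|\tu|$ and
$\hat w_T(\omega)=\int_0^Tw(t)e^{-j\omega t}dt$. Integrate the second equation
of \eqref{eq:lti} and insert $z(t)=e^{At}z(0)+\int_0^te^{A(t-s)}Bw(s)\,ds$.
Plancherel's theorem gives
\begin{align}
\tfrac12C_{dc}\tu(T)^2+\frac1{2\pi}\int_{\mathbb R}\sigma|\hat w_T|^2d\omega
&=\tfrac12C_{dc}\tu(0)^2-k\int_0^T\ip{w}{[1\;\;0]e^{At}z(0)}\,dt\notag\\
&\le\tfrac12C_{dc}\bigl(\tu(0)^2+c_1|z(0)|\,U_T\bigr),\label{eq:popov}
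\end{align}
where $c_1=(2k/C_{dc})\int_0^\infty\|e^{At}\|\,dt$. Apply this at a time where
the maximum $U_T$ is attained. Since $\sigma\ge0$, we get
$U_T^2\le\tu(0)^2+c_1|z(0)|U_T$, and so $U_T\le|\tu(0)|+c_1|z(0)|$. As $A$ is
Hurwitz and $|w|=|\tu|$, it follows that $W(t)\le c_2W(0)$ with $c_2$
independent of $t$ and of the solution. This proves global existence and
stability. It also bounds the frequency integral in \eqref{eq:popov} uniformly
in $T$.

\emph{Step 3: convergence.}
By Step 2 and \eqref{eq:edc}, both $\tu$ and
\[
q(t)=e^{-j\omega_st}w(t)=\xi(0)\,\tu(t)\exp\Bigl(j\eta\int_0^t\tu\Bigr)
\]
are bounded and Lipschitz. Fix $\tau>0$ and let
$\Delta_\tau q(t)=q(t+2\tau)-2q(t+\tau)+q(t)$. The Fourier multiplier of
$\Delta_\tau$ has squared modulus $|e^{j\nu\tau}-1|^4$, which by
\eqref{eq:lower} is at most a constant times $\sigma(\omega_s+\nu)$. The
restriction of $q$ to $[0,T]$ has Fourier transform $\hat w_T(\omega_s+\nu)$.
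Plancherel's theorem and Step 2 therefore bound
$\int_0^{T-2\tau}|\Delta_\tau q|^2dt$ uniformly in $T$. A square-integrable
Lipschitz function tends to zero, so $\Delta_\tau q(t)\to0$ as $t\to\infty$.

Choose $t_n\to\infty$ with $|\tu(t_n)|\to\limsup_{t\to\infty}|\tu(t)|$. By the
Arzel\`a--Ascoli theorem, we may assume that $\tu(t_n+\cdot)$ converges locally
uniformly to a bounded, continuous, real function $p$. Up to constant factors of
modulus one, $q(t_n+\cdot)$ then converges to
\[
q_\infty(t)=p(t)\exp\Bigl(j\eta\int_0^tp\Bigr),
\]
so $\Delta_\tau q_\infty=0$ for every $\tau>0$. The sequence
$q_\infty(0),q_\infty(\tau),q_\infty(2\tau),\dots$ is thus a bounded arithmetic
progression, and $q_\infty(\tau)=q_\infty(0)$. Hence $q_\infty$ is constant. Then
$|p|$ is constant, and by continuity so is $p$. But $pe^{j\eta pt}$ is constant
only if $p=0$. We conclude that $\tu\to0$, and $z\to0$ follows because $A$ is
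Hurwitz.
\end{proof}

\begin{remark}[Related work]
Step 2 is Popov's method of integral estimates \cite{P}. For a machine on an
infinite bus, Natarajan and Weiss \cite{NW} eliminate the stator currents by
variation of constants. Jiang \cite{Ji} uses complex stationary coordinates to
study local orbital stability. Khodabakhshloo et al.\ \cite{KRP} reduce the
equilibria of a loaded machine to a scalar equation. The preprint \cite{CH}
states that a limit cycle of a machine network with constant impedance loads is
globally convergent if it exists. We do not use that statement, and for
\eqref{eq:sys} existence alone is not enough (Section~\ref{sec:case}). We are
not aware of an earlier proof of Theorem~\ref{thm:exact}.
\end{remark}

\section{Case study}\label{sec:case}

Take $R=L=C=y=\eta=\mu=1$, any $C_{dc}>0$, and $i_{dc}=G_{dc}+3/20$. Then
\[
u_s=1,\qquad i_s=\frac{3-j}{10},\qquad v_s=\frac{1-2j}{10}
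\]
is a steady state, with $|i_s|^2=1/10$, $|v_s|^2=1/20$ and $P_x+jQ_x=(3+j)/20$.
Condition \eqref{eq:cond} becomes $G_{dc}>3/80$, and \eqref{eq:secant} reads
\[
\sigma(x)=G_{dc}+\frac{-3x^3+2x^2+2x+12}{20(x^4+4)} .
\]

\begin{itemize}
\item For $G_{dc}=1/20$, Theorem~\ref{thm:main} applies. The load is resistive,
so $Q_{load}=0$. Theorem~\ref{thm:power}(i) gives
$\frac1{20}-\frac1{10}+\frac1{20}=0$, whereas the sign printed in \cite{J} gives
$\frac15$. The roots in Theorem~\ref{thm:power}(ii) are $3$ and $1$, and $u_s$
is the lower one. Both corrections in Remark~\ref{rem:corr} are therefore
needed.

\item For $G_{dc}=1/30$, condition \eqref{eq:cond} fails. However,
\[
60(x^4+4)\,\sigma(x)=2\bigl(x^2-\tfrac94x-2\bigr)^2+(x-6)^2+\tfrac{23}8x^2>0 .
\]
The steady state is thus unique, and it is globally asymptotically stable by
Theorem~\ref{thm:exact}.

\item For $G_{dc}=1/40$, we have $\sigma(3)=\frac1{40}-\frac9{340}<0$. Then
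$F(3)<i_{dc}$, so there is another steady state with DC voltage above $3$, and
no steady state is globally asymptotically stable.
\end{itemize}

\section{Conclusion and outlook}

For one matching-controlled converter with a constant load admittance of
positive conductance, the stability theorem of \cite{J} follows from
superposition and maximum power transfer. The same error circuit shows that
global asymptotic stability is decided by the static characteristic $F$, and so
does not depend on $C_{dc}$. Both arguments compare the trajectory with a
reference carried by a single oscillator. They do not cover networks of several
converters, where the relative angles must also be controlled.

\end{document}
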